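\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\algbox}[1]{\par\medskip\noindent\fbox{\parbox{0.97\textwidth}{#1}}\par\medskip}

\title{Worst case complexity bounds governed by the curvature trace for a deterministic linesearch-type derivative-free algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the number of function values that a deterministic linesearch-type algorithm needs to find a point with gradient norm at most $\epsilon$, for a smooth non-convex function of $n$ variables. The published bounds for such algorithms are $\cO(n^2\epsilon^{-2})$ or larger. Finite differences give $\cO(nL\Delta\epsilon^{-2})$, where $L$ is the Lipschitz constant of the gradient and $\Delta$ is the initial gap. We present an algorithm that uses only sufficient decrease tests, knows no problem constant, and needs $\cO(\Lambda\Delta\epsilon^{-2})$ evaluations plus terms of lower order in $1/\epsilon$. Here $\Lambda$ is the trace of an unknown matrix that bounds the curvature from above, possibly only locally. The value $\Lambda=nL$ is always admissible, and the constant in the leading term does not depend on $n$. This order was previously known for randomized methods. With a global matrix bound and tuned parameters the cost is $\cO(n+\tau+n\min\{L\Delta\epsilon^{-2},\sqrt\tau\})$, where $\tau=\Lambda\Delta\epsilon^{-2}$. For $\tau\le n^2$ this is optimal among deterministic methods up to a logarithm, and for $\tau\ge n^2$ it equals the best known randomized bound.
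\end{abstract}

\noindent\textbf{AMS classification:} 90C56, 90C60

\section{Introduction}

Our subject is the unconstrained problem
\begin{equation}\tag{P}
\min_{x\in\R^n} f(x),
\end{equation}
where $f$ is accessible only through its exact values. The function is bounded below and its gradient is Lipschitz continuous with constant $L$. Given a starting point $x_0$, we write $\Delta=f(x_0)-\inf f$ and count the evaluations needed to reach a point with $\|\nabla f(x)\|\le\epsilon$.

Direct search with sufficient decrease needs $\cO(n^2\epsilon^{-2})$ evaluations \cite{V,DVZ}. Brilli, Kimiaei, Liuzzi and Lucidi \cite{BKLL} gave the first bounds for linesearch-type methods in the style of \cite{GLL,LS}. They obtained $\cO(n^3\epsilon^{-2})$ evaluations for their Linesearch Algorithm Model (LAM) and $\cO(n^2\epsilon^{-2})$ for a modified version; see also \cite{BCLL}. The dependence on $n$ becomes linear with random directions \cite{GRVZ} or finite differences \cite{G}. In terms of $n$, $L$ and $\Delta$ alone, the order $nL\Delta\epsilon^{-2}$ cannot be improved in high dimension \cite{PTJ,XY}.

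The product $nL$ is the trace of $LI$, which is the crudest matrix bound on the curvature of $f$. Suppose that the curvature is bounded above by a matrix of trace $\Lambda\le nL$, and put
\begin{equation}\label{Ttau}
T=L\Delta\epsilon^{-2},\qquad \tau=\Lambda\Delta\epsilon^{-2}.
\end{equation}
Randomized methods benefit from a small trace \cite{N,M}, and $\cO(\tau)$ evaluations suffice for them \cite{PTJ}. The work closest to ours is by Peng, Tang and Jia \cite{PTJ}, who ask whether deterministic methods can do the same. For $\tau\le n$ they show that the deterministic cost is $n\min\{T,\sqrt\tau\}$ up to a logarithm, so the answer in that range is negative. For fixed problem constants, however, the range $\tau\le n$ excludes all small $\epsilon$. Their method works in a single subspace, which is discarded when its dimension reaches some value $p$. Balancing the resulting costs $pT$ and $n\tau/p$ for small $\epsilon$ leads to the order $\sqrt{nL\Lambda}\,\Delta\epsilon^{-2}$. We know of no deterministic method, of any type, for which the $\epsilon^{-2}$ term is free of $n$.

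We obtain such a method from the linesearch of \cite{BKLL}, and we prove the following.
\begin{itemize}
\item[(i)] With no knowledge of $L$, $\Lambda$, $\Delta$ or $\epsilon$, the method needs
\[
\cO\Big(\Lambda\Delta\epsilon^{-2}+\sqrt n\,(1+L)\Delta\epsilon^{-1}+n^2\log\frac{2n(1+L)}{\epsilon}\Big)
\]
evaluations for $\epsilon\in(0,1)$ (Theorem \ref{main}). The leading term is unchanged if the matrix bound holds only on balls of a fixed radius, with a different matrix on each ball.
\item[(ii)] With tuned parameters it needs $\cO(n+\tau+n\min\{T,\sqrt\tau\})$ evaluations, for every $\tau$ (Theorem \ref{tuned}). Hence the gap between the deterministic and the randomized bounds closes at $\tau=n^2$.
\item[(iii)] For $\tau\le n^2$, a lower bound from \cite{PTJ} shows that (ii) is optimal up to a factor $\cO(\log n)$ (Corollary \ref{optimal}).
\end{itemize}
In our bounds $\cO(\cdot)$ hides only absolute constants. Since $\Lambda=nL$ is always admissible, (i) and (ii) need no hypothesis beyond those of \cite{BKLL}.

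Section \ref{sec:algo} describes the algorithm. Section \ref{sec:asymp} bounds the gradient, controls the adaptive quantities and proves convergence. Section \ref{sec:compl} counts iterations and function evaluations, and Section \ref{sec:concl} discusses the results and their limits.

\section{A linesearch-type algorithm}\label{sec:algo}

LAM searches along all $n$ coordinate directions at every iteration. The algorithm below searches along an ordered orthonormal basis and stops as soon as the steps found promise a decrease proportional to the number of directions visited. It maintains a required decrease per direction $\eta_k$, an estimate $\gamma_k$ of the mean curvature $\Lambda/n$, and a symmetric matrix $C_k$ that supplies the basis.

\algbox{
\centerline{\bf Truncated Linesearch Algorithm (TLA)}\medskip
{\bf Data.} $x_0\in\R^n$ and $\eta_0,\gamma_0,\sigma>0$. Set $C_0=I$ and open the first phase.

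\smallskip{\bf For} $k=0,1,\dots$

\smallskip\quad{\bf Step 1.} Let $d_k^1,\dots,d_k^n$ be orthonormal eigenvectors of $C_k$, with eigenvalues

\qquad $c_k^1\ge\dots\ge c_k^n$, and let $\beta_k=\sigma^{-1}\sqrt{\gamma_k/\eta_k}$.

\qquad{\bf For} $i=1,\dots,n$

\qquad\quad Set $\bar\alpha_k^i=\sigma\eta_kc_k^i$ and $(\alpha_k^i,\hat d_k^i)=\texttt{DF-Linesearch}(x_k,d_k^i,\beta_k,\bar\alpha_k^i,6\sqrt i\,\bar\alpha_k^i)$.

\qquad\quad Set $a_k^i=\alpha_k^i/\bar\alpha_k^i$ and $\pi_k^i=\sum_{l\le i}(a_k^l)^2$.

\qquad\quad{\bf If} $\pi_k^i\ge36\,i$ {\bf then} set $j_k=i$ and go to Step 3.

\qquad{\bf End For}

\smallskip\quad{\bf Step 2} (\emph{unsuccessful iteration}). Set $\eta_{k+1}=\eta_k/4$ and $\gamma_{k+1}=\gamma_k/4$.

\qquad Close the phase and go to the next $k$.

\smallskip\quad{\bf Step 3.} With $j=j_k$, set
\[
s_k=\sqrt{\frac{j\eta_k}{\gamma_k\pi_k^j}}\ \sum_{i=1}^j\frac{a_k^i}{c_k^i}\,\hat d_k^i,
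\qquad(\alpha_k,\hat s_k)=\texttt{DF-Linesearch}(x_k,s_k,j\eta_k,1,\infty).
\]
\qquad{\bf If} $\alpha_k>0$ (\emph{successful iteration}) {\bf then} set $x_{k+1}=x_k+\alpha_k\hat s_k$ and go to the next $k$.

\smallskip\quad{\bf Step 4} (\emph{corrective iteration}). Set $C_{k+1}=\texttt{Update}(C_k,s_k)$.

\qquad{\bf If} this is the $n$-th corrective iteration of the phase {\bf then}

\qquad\quad set $\gamma_{k+1}=4\gamma_k$ if $f$ has decreased by less than $n^2\eta_k$ during the phase;

\qquad\quad in either case, close the phase.

\smallskip{\bf End For}
}

Quantities that are not assigned keep their values, and the eigenvectors are selected by any fixed rule. A \emph{phase} is a run of consecutive iterations. Closing it at iteration $k$ resets $C_{k+1}=I$ and opens a new phase at $k+1$. Thus $\eta_k$, $\gamma_k$ and $\beta_k$ are constant within a phase. A phase ends with a \emph{contraction} (Step 2), an \emph{increase} (Step 4, when $\gamma_k$ is multiplied by $4$), or a \emph{restart} (Step 4, otherwise). Each phase contains at most $n$ iterations that are not successful.

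The linesearch is the standard one of \cite{BKLL,LS}, with expansion factor $2$ and a threshold at which extrapolation stops. It terminates because $f$ is bounded below.

\algbox{
\centerline{\bf DF-Linesearch$(x,d,\beta,\bar\alpha,\alpha_{\max})$}\medskip
{\bf Step 1.} Set $\alpha=\bar\alpha$. {\bf If} $f(x+\alpha d)\le f(x)-\beta\alpha^2$ {\bf then} set $\hat d=d$ and go to Step 3.

{\bf Step 2.} {\bf If} $f(x-\alpha d)\le f(x)-\beta\alpha^2$ {\bf then} set $\hat d=-d$, {\bf else return} $(0,d)$.

{\bf Step 3.} {\bf While} $\alpha<\alpha_{\max}$ and $f(x+2\alpha\hat d)\le f(x)-\beta(2\alpha)^2$, set $\alpha\leftarrow2\alpha$.

{\bf Step 4.} {\bf Return} $(\alpha,\hat d)$.
}

When the combined step $s_k$ is rejected, the matrix is first enlarged by a rank-one term and then shrunk until it meets a trace budget.

\algbox{
\centerline{\bf Update$(C,s)$}\medskip
{\bf Step 1.} Set $D=C+\dfrac{Css^TC}{s^TCs}$ and write $D=\sum_{i=1}^n\mu_iv_iv_i^T$ with orthonormal $v_i$.

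{\bf Step 2.} For $t\ge0$, let $\mu_i(t)=\max\Big\{1,\dfrac{\mu_i}{1+t\mu_i}\Big\}$ and $D(t)=\sum_{i=1}^n\mu_i(t)v_iv_i^T$.

{\bf Step 3.} {\bf Return} $D(t^*)$, where $t^*$ is the smallest $t\ge0$ with $\sum_{i=1}^n\mu_i(t)^2\le2n$.
}

The number $t^*$ exists because $D(t)$ is continuous and $D(1)=I$. By construction,
\begin{equation}\label{Cinv}
C_k\succeq I,\qquad\tr(C_k^2)\le2n,\qquad\beta_k\bar\alpha_k^i=c_k^i\sqrt{\gamma_k\eta_k}.
\end{equation}
Since the $\hat d_k^i$ are orthonormal eigenvectors of $C_k$, whenever Step 3 is executed we also have
\begin{equation}\label{snorm}
\gamma_k\|C_ks_k\|^2=j_k\eta_k.
\end{equation}
So Step 3 accepts a displacement $p$ when $f(x_k+p)\le f(x_k)-\gamma_k\|C_kp\|^2$. This is the sufficient decrease condition of LAM, measured in a metric that is learned during the run.

Several ingredients have precedents. Starting all the linesearches from $x_k$ is proposed in \cite[Section 5]{BKLL}, and rotating the directions goes back to Rosenbrock \cite{R}. Step 1 of \texttt{Update} is a space dilation in the sense of Shor \cite{S}. Rejected steps are used to learn a preconditioner or a Hessian model in the gradient methods of \cite{KPSH,JJM}. Our analysis of \texttt{Update} uses a trace potential, in the tradition of \cite{BN} and close in form to those of \cite{BSS,ALO}. Charging directions of high curvature to the trace is also the principle of the subspace search in \cite{PTJ}. What we add is the truncation rule of Step 1, together with an update that keeps $\tr(C_k^2)$ bounded and allows few rejections.

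\section{Asymptotic convergence analysis for TLA}\label{sec:asymp}

The first assumption is that of \cite{BKLL}.

\begin{ass}\label{A1}
The function $f$ is bounded below and differentiable, and there is $L>0$ such that $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\R^n$.
\end{ass}

The second one defines the trace $\Lambda$. Let $\mathcal L=\{x:f(x)\le f(x_0)\}$, and note that this set contains all the iterates.

\begin{ass}\label{A2}
The numbers $\Lambda>0$ and $r\in(0,\infty]$ have the following property. For every $z\in\mathcal L$ there is a symmetric matrix $H_z\succeq0$ with $\tr H_z\le\Lambda$ such that
\begin{equation}\label{upper}
\min\{f(y),f(x_0)\}\le f(x)+\nabla f(x)^T(y-x)+\tfrac12(y-x)^TH_z(y-x)
\end{equation}
for all $x\in\mathcal L$ and $y\in\R^n$ with $\|x-z\|\le r$ and $\|y-z\|\le r$.
\end{ass}

Assumption \ref{A1} implies Assumption \ref{A2} with $H_z=LI$, $\Lambda=nL$ and $r=\infty$. Smaller values of $\Lambda$ are available in the following cases.
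\begin{itemize}
\item Let $f(x)=\frac1N\sum_{l=1}^N\varphi_l(w_l^Tx)$ with $|\varphi_l''|\le1$ and $\|w_l\|\le1$. Then $H_z=\frac1N\sum_lw_lw_l^T$ gives $\Lambda=1$ and $r=\infty$ in every dimension.
\item In the class studied in \cite{PTJ}, $\nabla^2f\preceq H$ almost everywhere on $\{f<f(x_0)\}$ for a fixed $H\succeq0$. It is shown there that (\ref{upper}) then holds with $H_z=H$ and $r=\infty$. We take the minimum on the left of (\ref{upper}) from that paper.
\item Let $\nabla^2f$ be uniformly continuous, and let $\nabla^2f(z)_+$ be its positive part. Then every $\Lambda>\sup_{z\in\mathcal L}\tr\nabla^2f(z)_+$ is admissible for some $r>0$: take $H_z=\nabla^2f(z)_++\rho I$ with $\rho>0$ small.
\end{itemize}

We begin with what a single linesearch reveals. Estimates of this kind are also the starting point of \cite{BKLL}.

\begin{proposition}\label{ls}
Let Assumption \ref{A1} hold, let $\|d\|=1$, and let $(\alpha,\hat d)$ be the output of {\rm\texttt{DF-Linesearch}}$(x,d,\beta,\bar\alpha,\alpha_{\max})$.
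\begin{itemize}
\item[(a)] If $\alpha>0$, then $\nabla f(x)^T\hat d\le-(\beta-L/2)\alpha$.
\item[(b)] If $\alpha<\alpha_{\max}$, then $|\nabla f(x)^Td|\le(\beta+L/2)\max\{\bar\alpha,2\alpha\}$.
\end{itemize}
\end{proposition}

\begin{proof}
For a unit vector $u$ and $t>0$ we have $|f(x+tu)-f(x)-t\nabla f(x)^Tu|\le Lt^2/2$. Hence
\[
\nabla f(x)^Tu\le-(\beta-L/2)t\qquad\text{or}\qquad\nabla f(x)^Tu>-(\beta+L/2)t,
\]
according as the test $f(x+tu)\le f(x)-\beta t^2$ is passed or failed. The first inequality gives (a). If $\alpha=0$, the test failed at $t=\bar\alpha$ for both $u=\pm d$, which gives (b). If $0<\alpha<\alpha_{\max}$, it failed at $t=2\alpha$ for $u=\hat d$. Together with (a), this yields $-(\beta+L/2)2\alpha<\nabla f(x)^T\hat d\le L\alpha/2$, and (b) follows.
\end{proof}

The next result bounds the gradient. Because the directions are ordered, the bound involves the trace of $C_k^2$ instead of $n$ times its largest eigenvalue.

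\begin{proposition}\label{grad}
Let Assumption \ref{A1} hold. At every unsuccessful iteration,
\begin{equation}\label{gradbound}
\|\nabla f(x_k)\|\le\Big(1+\frac L{2\beta_k}\Big)\sqrt{290\,n\gamma_k\eta_k}
=\sqrt{290\,n}\,\Big(\sqrt{\gamma_k\eta_k}+\frac{L\sigma\eta_k}2\Big).
\end{equation}
\end{proposition}

\begin{proof}
We drop the index $k$. The iteration is unsuccessful, so $\pi^i<36i$ for all $i$. In particular $a^i<6\sqrt i$, and Proposition \ref{ls}(b) applies to every direction. By (\ref{Cinv}),
\begin{equation}\label{comp}
(\nabla f(x)^Td^i)^2\le\Big(1+\frac L{2\beta}\Big)^2\gamma\eta\,(c^i)^2\big(1+4(a^i)^2\big).
\end{equation}
Put $c^{n+1}=0$. The differences $(c^i)^2-(c^{i+1})^2$ are nonnegative, so summation by parts gives
\[
\sum_{i=1}^n(c^i)^2(a^i)^2=\sum_{i=1}^n\big((c^i)^2-(c^{i+1})^2\big)\pi^i
\le36\sum_{i=1}^n i\big((c^i)^2-(c^{i+1})^2\big)=36\tr(C^2).
\]
Now sum (\ref{comp}) over $i$ and use $(1+4\cdot36)\tr(C^2)\le290n$.
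\end{proof}

A corrective iteration shows that the curvature along $s_k$ has been underestimated.

\begin{proposition}\label{reject}
Let Assumptions \ref{A1} and \ref{A2} hold. Let $k$ be a corrective iteration with $\beta_k\ge L$, and suppose that $x_k$ and $x_k+s_k$ lie within distance $r$ of $z\in\mathcal L$. Then
\[
s_k^TH_zs_k>4\gamma_k\|C_ks_k\|^2.
\]
\end{proposition}

\begin{proof}
We drop the index $k$. By Proposition \ref{ls}(a) and (\ref{Cinv}), every $i\le j$ with $a^i>0$ satisfies
\[
\nabla f(x)^T\hat d^i\le-\tfrac12\beta\alpha^i=-\tfrac12a^ic^i\sqrt{\gamma\eta}.
\]
Since $\pi^j\ge36j$, it follows that
\[
\nabla f(x)^Ts\le-\frac12\sqrt{\frac{j\eta}{\gamma\pi^j}}\,\sqrt{\gamma\eta}\;\pi^j=-\frac\eta2\sqrt{j\pi^j}\le-3j\eta.
\]
The linesearch of Step 3 failed, so $f(x+s)>f(x)-j\eta$. We also have $f(x_0)>f(x)-j\eta$. Hence (\ref{upper}) gives $-j\eta<-3j\eta+\frac12s^TH_zs$. The claim follows from (\ref{snorm}).
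\end{proof}

Such an underestimate can occur only a limited number of times, because each one lowers a potential.

\begin{proposition}\label{pot}
Let $\gamma>0$ and $H\succeq0$ satisfy $\tr H\le n\gamma$, and define
\[
\Psi(C)=\gamma^{-1}\tr(HC^{-1})+\tr C.
\]
If $C\succeq I$ and $s^THs>4\gamma\|Cs\|^2$, then the output $C^+$ of {\rm\texttt{Update}}$(C,s)$ satisfies $\Psi(C^+)<\Psi(C)-1$.
\end{proposition}

\begin{proof}
\underline{Enlargement}. The Sherman--Morrison formula gives $D^{-1}=C^{-1}-ss^T/(2s^TCs)$. Therefore
\[
\Psi(D)-\Psi(C)=\frac{\|Cs\|^2-s^THs/(2\gamma)}{s^TCs}<-\frac{\|Cs\|^2}{s^TCs}\le-1,
\]
where the last step uses $C^2\succeq C$.

\underline{Shrinking}. Since $D\succeq I$, we have $D(0)=D$. The function
\[
\psi(t)=\Psi(D(t))=\sum_{i=1}^n\Big(\frac{v_i^THv_i}{\gamma\,\mu_i(t)}+\mu_i(t)\Big)
\]
is continuous, and it is smooth except at finitely many points. Let $J(t)=\{i:\mu_i(t)>1\}$. For $i\in J(t)$ we have $(1/\mu_i)'(t)=1$ and $\mu_i'(t)=-\mu_i(t)^2$, while the other $\mu_i(t)$ stay equal to $1$. For $0<t<t^*$ we have $\sum_i\mu_i(t)^2>2n$, and hence $\sum_{i\in J(t)}\mu_i(t)^2>n$. At the points of $(0,t^*)$ where $\psi$ is smooth, $H\succeq0$ then gives
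\[
\psi'(t)=\sum_{i\in J(t)}\Big(\frac{v_i^THv_i}\gamma-\mu_i(t)^2\Big)<\frac{\tr H}\gamma-n\le0.
\]
Thus $\Psi(C^+)=\psi(t^*)\le\psi(0)=\Psi(D)$.
\end{proof}

\begin{proposition}\label{phase}
Let Assumptions \ref{A1} and \ref{A2} hold, and consider a phase whose parameters satisfy
\begin{equation}\label{good}
\beta\ge L,\qquad\gamma\ge\Lambda/n,\qquad2n^2\sqrt{\eta/\gamma}\le r.
\end{equation}
Then the phase does not end with an increase. If $r=\infty$, it contains fewer than $\Lambda/\gamma$ corrective iterations.
\end{proposition}

\begin{proof}
Let $z$ be the first iterate of the phase, and define $\Psi$ with $H=H_z$. Suppose that, at every corrective iteration of the phase, $x_k$ and $x_k+s_k$ lie within distance $r$ of $z$. By Propositions \ref{reject} and \ref{pot}, each call of \texttt{Update} then lowers $\Psi$ by more than $1$. The phase starts with $\Psi(I)\le\Lambda/\gamma+n$, the matrix does not change between calls, and $\Psi(C)\ge n$ for all $C\succeq I$. So there are fewer than $\Lambda/\gamma\le n$ corrective iterations. This proves both claims when $r=\infty$.

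Now let $r$ be finite, and suppose that the phase ends with an increase. Then it has $n$ corrective iterations, and $f$ decreases by less than $n^2\eta$ during it. At a successful iteration, put $p=x_{k+1}-x_k$. By (\ref{Cinv}), (\ref{snorm}) and $\alpha_k\ge1$,
\[
f(x_k)-f(x_{k+1})\ge\alpha_k^2j_k\eta=\gamma\|C_kp\|^2\ge\max\{\eta,\gamma\|p\|^2\}\ge\sqrt{\gamma\eta}\,\|p\|.
\]
Summing, we find that every iterate of the phase lies within $n^2\sqrt{\eta/\gamma}$ of $z$. Moreover, $\|s_k\|\le\|C_ks_k\|\le\sqrt{n\eta/\gamma}$. By (\ref{good}), all the points $x_k$ and $x_k+s_k$ lie within distance $r$ of $z$. The first part of the proof then allows fewer than $n$ corrective iterations, a contradiction.
\end{proof}

It follows that $\gamma_k$ is eventually at most of the order of the mean curvature. With the convention $1/\infty=0$, define
\begin{equation}\label{Adef}
A=\max\big\{\sqrt{\gamma_0/\eta_0},\ 2\sigma L,\ 4n^2/r\big\}.
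\end{equation}

\begin{proposition}\label{gamma}
Let Assumptions \ref{A1} and \ref{A2} hold. Then, for every $k$,
\begin{equation}\label{gammabound}
\gamma_k\le\max\{4\Lambda/n,\ A^2\eta_k\},
\end{equation}
and at every unsuccessful iteration
\begin{equation}\label{cert}
\|\nabla f(x_k)\|\le35\sqrt{\Lambda\eta_k}+22A\sqrt n\,\eta_k.
\end{equation}
\end{proposition}

\begin{proof}
Inequality (\ref{gammabound}) holds for $k=0$. A contraction preserves it, because $\gamma_k$ and $\eta_k$ are both divided by $4$. By Proposition \ref{phase}, an increase occurs only if one of the conditions (\ref{good}) fails, that is, only if
\[
\gamma_k<\max\{\sigma^2L^2\eta_k,\ \Lambda/n,\ 4n^4\eta_k/r^2\}.
\]
Then $\gamma_{k+1}=4\gamma_k$ satisfies (\ref{gammabound}) as well.

By (\ref{gammabound}), $\sqrt{n\gamma_k\eta_k}\le2\sqrt{\Lambda\eta_k}+A\sqrt n\,\eta_k$. Since $L\sigma/2\le A/4$, the right-hand side of (\ref{gradbound}) is at most $\sqrt{290}\,\big(2\sqrt{\Lambda\eta_k}+\frac54A\sqrt n\,\eta_k\big)$. This gives (\ref{cert}).
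\end{proof}

\begin{corollary}\label{conv}
Let Assumption \ref{A1} hold. Then the set $U$ of unsuccessful iterations is infinite, $\eta_k\to0$, and
\[
\lim_{k\to\infty,\ k\in U}\|\nabla f(x_k)\|=0.
\]
\end{corollary}

\begin{proof}
Take $\Lambda=nL$ and $r=\infty$. If $U$ were finite, $\eta_k$ would eventually be constant. Each successful iteration lowers $f$ by at least $\eta_k$, so from some point on all iterations would be corrective. Every later phase would end with an increase, and $\gamma_k\to\infty$ would contradict (\ref{gammabound}). Hence $U$ is infinite and $\eta_k\to0$. The limit follows from (\ref{cert}).
\end{proof}

\begin{remark}
For LAM the gradients tend to zero along the whole sequence \cite{BKLL}. For TLA we prove this only along $U$. The algorithm recognizes the iterations in $U$, so it can always report the most recent one.
\end{remark}

\section{Complexity bound for TLA in the non-convex case}\label{sec:compl}

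Given $\epsilon>0$, define
\begin{align}
\eta_\epsilon&=\min\Big\{\frac{\epsilon^2}{4900\,\Lambda},\ \frac\epsilon{44A\sqrt n},\ \eta_0\Big\},\label{etaeps}\\
\ell_\epsilon&=2+\log_4\frac{\eta_0}{\eta_\epsilon}+\log_4\Big(\frac{\eta_0}{\gamma_0}\max\Big\{\frac{16\Lambda}{n\eta_\epsilon},A^2\Big\}\Big).\label{elleps}
\end{align}
Let $k_\epsilon$ be the first unsuccessful iteration with $\eta_k\le\eta_\epsilon$. It exists by Corollary \ref{conv}. We first count iterations.

\begin{proposition}\label{iter}
Let Assumptions \ref{A1} and \ref{A2} hold. Then $\|\nabla f(x_{k_\epsilon})\|\le\epsilon$. Among the iterations $0,\dots,k_\epsilon$, at most $4\Delta/\eta_\epsilon$ are successful, and at most $4\Delta/(n\eta_\epsilon)+n\ell_\epsilon$ are not.
\end{proposition}

\begin{proof}
At $k=k_\epsilon$, each of the two terms in (\ref{cert}) is at most $\epsilon/2$. Since $\eta_0\ge\eta_\epsilon$, and every earlier contraction starts from a value larger than $\eta_\epsilon$, we have
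\begin{equation}\label{etalow}
\eta_k>\eta_\epsilon/4\qquad\text{for all }k\le k_\epsilon.
\end{equation}
A successful iteration lowers $f$ by at least $\eta_k$, which gives the first count.

The iterations $0,\dots,k_\epsilon$ form complete phases, which we count by their endings.

\underline{Restarts}. Such a phase lowers $f$ by at least $n^2\eta_\epsilon/4$. So there are at most $4\Delta/(n^2\eta_\epsilon)$ of them.

\underline{Contractions}. If there are $u$ of them, including the one at $k_\epsilon$, then $\eta_{k_\epsilon}=4^{1-u}\eta_0$. By (\ref{etalow}), $u<2+\log_4(\eta_0/\eta_\epsilon)$.

\underline{Increases}. The ratio $\gamma_k/\eta_k$ is multiplied by $4$ at each increase and is otherwise unchanged. If there are $v$ increases, then (\ref{gammabound}) and (\ref{etalow}) give
\[
4^v\,\frac{\gamma_0}{\eta_0}=\frac{\gamma_{k_\epsilon}}{\eta_{k_\epsilon}}\le\max\Big\{\frac{16\Lambda}{n\eta_\epsilon},A^2\Big\}.
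\]
Thus $u+v\le\ell_\epsilon$. Each phase has at most $n$ iterations that are not successful, and the second count follows.
\end{proof}

We turn to function evaluations. The truncation rule makes the cost of a successful iteration at most proportional to the decrease it achieves.

\begin{proposition}\label{cost}
A successful iteration uses at most $10\,(f(x_k)-f(x_{k+1}))/\eta_k$ evaluations. Any other iteration uses at most $9n$.
\end{proposition}

\begin{proof}
The value $f(x_k)$ is already known, so a linesearch that doubles its step $h$ times uses at most $h+3$ evaluations. Let $j$ be the number of directions visited in Step 1, and let $h^i$ be the number of doublings along the $i$-th one. Either $a_k^i=2^{h^i}$ or $a_k^i=h^i=0$. In both cases $h^i\le\frac12\log_2(1+(a_k^i)^2)$.

Step 1 did not stop before $j$, so $\pi_k^{j-1}\le36(j-1)$, where $\pi_k^0=0$. The extrapolation threshold gives $a_k^j<12\sqrt j$. Hence $\pi_k^j\le180j$, and by concavity of the logarithm
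\[
\sum_{i=1}^jh^i\le\frac j2\log_2\Big(1+\frac{\pi_k^j}j\Big)\le\frac j2\log_2181\le4j.
\]
So Step 1 uses at most $7j$ evaluations. An iteration that is not successful uses at most $7n+2\le9n$. A successful one has $\alpha_k=2^h$ for some $h\ge0$. It uses at most $7j+h+3\le10\cdot4^hj$ evaluations and lowers $f$ by at least $4^hj\eta_k$.
\end{proof}

\begin{theorem}\label{main}
Let Assumption \ref{A1} hold, and let $(\Lambda,r)$ be any pair satisfying Assumption \ref{A2}. For all $\eta_0,\gamma_0,\sigma>0$ and every $\epsilon>0$, TLA produces an iterate with $\|\nabla f(x_k)\|\le\epsilon$ after
\begin{equation}\label{Nf}
Nf\le1+76\,\Delta\max\Big\{\frac{4900\,\Lambda}{\epsilon^2},\ \frac{44A\sqrt n}\epsilon,\ \frac1{\eta_0}\Big\}+9n^2\ell_\epsilon
\end{equation}
function evaluations, where $A$ and $\ell_\epsilon$ are given by (\ref{Adef}) and (\ref{elleps}). In particular, if $\eta_0=\gamma_0=\sigma=1$, $\Lambda\le nL$ and $\epsilon\in(0,1)$, then $A=\max\{1,2L,4n^2/r\}$ and
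\begin{equation}\label{Nfdefault}
Nf=\cO\Big(\frac{\Lambda\Delta}{\epsilon^2}+\frac{A\sqrt n\,\Delta}\epsilon+n^2\log\frac{2nA}\epsilon\Big).
\end{equation}
\end{theorem}

\begin{proof}
We count the evaluations up to the end of iteration $k_\epsilon$. One is spent on $f(x_0)$. By Proposition \ref{cost} and (\ref{etalow}), the successful iterations use at most $40\Delta/\eta_\epsilon$ in total. By Propositions \ref{iter} and \ref{cost}, the others use at most $36\Delta/\eta_\epsilon+9n^2\ell_\epsilon$. Adding these and inserting (\ref{etaeps}) gives (\ref{Nf}).

In the special case, $\Lambda/n\le A$ and $1/\eta_\epsilon=\cO(nA\epsilon^{-2})$. Hence $\ell_\epsilon=\cO(\log(2nA/\epsilon))$, and (\ref{Nfdefault}) follows.
\end{proof}

The dimension, the Lipschitz constant, the radius $r$ and the parameters of the algorithm enter (\ref{Nf}) only through terms of lower order in $1/\epsilon$. When $r=\infty$ and the problem constants are known, as in the model of \cite{PTJ}, those terms can be made nearly optimal. In the rest of this section $\Delta$ may be any positive upper bound on $f(x_0)-\inf f$, and $T$ and $\tau$ are as in (\ref{Ttau}).

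\begin{theorem}\label{tuned}
Let Assumptions \ref{A1} and \ref{A2} hold with $r=\infty$, and let $\epsilon>0$. Run TLA with
\[
\gamma_0=\begin{cases}L&\text{if }T\le\sqrt\tau,\\ \Lambda/\min\{n,\sqrt\tau\}&\text{otherwise,}\end{cases}
\qquad\eta_0=\frac{\epsilon^2}{653\,n\gamma_0},\qquad\sigma=\frac1L\sqrt{\frac{\gamma_0}{\eta_0}}.
\]
Then the first unsuccessful iteration has $\|\nabla f(x_k)\|\le\epsilon$, and it is completed after
\begin{equation}\label{Nftuned}
Nf=\cO\big(n+\tau+n\min\{T,\sqrt\tau\}\big)
\end{equation}
function evaluations. In particular, $Nf=\cO(\tau+n^2)$.
\end{theorem}

\begin{proof}
In the first phase $\beta=L$. Let $m$ be the number of corrective iterations of this phase.

\underline{Case $T\le\sqrt\tau$}. Apply Proposition \ref{reject} with the admissible choice $H_z=LI$. A corrective iteration would give $L\|s_k\|^2>4L\|C_ks_k\|^2$, which contradicts $C_k\succeq I$. So $m=0$. Also, $n\gamma_0\Delta\epsilon^{-2}=nT$.

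\underline{Case $T>\sqrt\tau$}. Here $\gamma_0\ge\Lambda/n$, so Proposition \ref{phase} gives $m<\Lambda/\gamma_0=\min\{n,\sqrt\tau\}$. Also, $n\gamma_0\Delta\epsilon^{-2}=\max\{\tau,n\sqrt\tau\}$.

In both cases $m<n$, and the phase has at most $\Delta/\eta_0$ successful iterations. It therefore ends with an unsuccessful iteration $k$, at which (\ref{gradbound}) gives
\[
\|\nabla f(x_k)\|^2\le\tfrac94\cdot290\,n\gamma_0\eta_0\le\epsilon^2.
\]
By Proposition \ref{cost},
\[
Nf\le1+\frac{10\Delta}{\eta_0}+9n(m+1)=1+6530\,n\gamma_0\Delta\epsilon^{-2}+9n(m+1),
\]
which yields (\ref{Nftuned}) in both cases. The last claim follows from $2n\sqrt\tau\le\tau+n^2$.
\end{proof}

To assess (\ref{Nftuned}) we quote a lower bound of Peng, Tang and Jia. It is the deterministic part of their window with matching bounds, in the widened form stated at the end of \cite[Section 3]{PTJ}. It is used only in Corollary \ref{optimal}.

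\begin{quote}
There are absolute constants $\kappa_1\in(0,\frac12]$ and $\kappa_2>0$ with the following property. Suppose that $t=L'\Delta\epsilon^{-2}$ satisfies $1\le t\le\kappa_1n/\log(en)$ and that $t\log(e+t)\le E\le n$. Consider the functions with $L'$-Lipschitz gradient and initial gap at most $\Delta$ such that $\nabla^2f\preceq H$ almost everywhere on $\{f<f(x_0)\}$, for some $H\succeq0$ with $\tr H\le L'E$. On this class, every deterministic algorithm needs at least $\kappa_2nt$ function values in the worst case to return a point with gradient norm at most $\epsilon$.
\end{quote}

\begin{corollary}\label{optimal}
Let $L\le\Lambda\le nL$ and $\tau\le n^2$, and suppose that
\[
t:=\min\Big\{T,\ \sqrt{\frac\tau{\log(e+\tau)}},\ \frac{\kappa_1n}{\log(en)}\Big\}\ge1.
\]
Let $N^*$ be the least worst case number of evaluations of a deterministic algorithm on the functions with initial gap at most $\Delta$ that satisfy Assumptions \ref{A1} and \ref{A2} with $r=\infty$. Then, for absolute constants $\kappa_3,\kappa_4>0$,
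\[
\frac{\kappa_3}{\log(en)}\,n\min\{T,\sqrt\tau\}\le N^*\le\kappa_4\,n\min\{T,\sqrt\tau\}.
\]
\end{corollary}

\begin{proof}
We have $1\le T\le\tau\le n\min\{T,\sqrt\tau\}$, so the upper bound follows from (\ref{Nftuned}).

For the lower bound, put $L'=t\epsilon^2/\Delta\le L$ and $E=t\log(e+t)$. Since $t\le n$, we have $\log(e+t)\le2\log(en)$ and therefore $E\le n$. Since $t\le\tau$,
\[
L'E=t^2\log(e+t)\,\epsilon^2/\Delta\le\tau\epsilon^2/\Delta=\Lambda.
\]
The quoted class is thus contained in ours, and $N^*\ge\kappa_2nt$. Finally, $\tau\le n^2$ implies that $t$ is at least an absolute constant times $\min\{T,\sqrt\tau\}/\log(en)$.
\end{proof}

\begin{remark}
LAM itself, with fixed parameters, satisfies no bound of the form (\ref{Nfdefault}). With either linesearch of \cite{BKLL}, an accepted step $\alpha$ lowers $f$ by at least $\kappa\alpha^2$, where $\kappa>0$ depends only on the parameters. Take $f(x)=\cos(2\epsilon\,e_1^Tx)$ and $x_0=\frac\pi{4\epsilon}e_1$, so that $\Delta=1$ and $\Lambda=L=4\epsilon^2$. This function is $2\epsilon$-Lipschitz, so the first coordinate moves by at most $2\epsilon/\kappa$ per iteration. The gradient norm exceeds $\epsilon$ until that coordinate has moved by $\pi/(6\epsilon)$. Each iteration of LAM costs at least $n$ evaluations, so LAM needs at least $\pi\kappa n/(12\epsilon^2)$ of them.
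\end{remark}

\section{Conclusions}\label{sec:concl}

Under the hypotheses of \cite{BKLL} alone, TLA has an evaluation bound with leading term $\cO(nL\Delta\epsilon^{-2})$. The corresponding bounds for LAM and its modified version grow like $n^3$ and $n^2$. More generally, $nL$ can be replaced by the trace $\Lambda$ of any local upper bound on the curvature, and the algorithm does not need to know this bound. When $\Lambda$ is comparable to $L$, the leading term is smaller by a factor of order $n$ than that of any bound which charges a full sweep or a full finite-difference gradient for each of $L\Delta\epsilon^{-2}$ iterations. The price of determinism found in \cite{PTJ} is thus an additive cost: with tuned parameters, $\cO(n^2)$ extra evaluations suffice to reach the order of the randomized bound.

Some limits remain. For $\tau>n^2$ we match the best known randomized bound, but we prove no matching lower bound. The constants are large, and we have not tried to reduce them. TLA stores an $n\times n$ matrix and recomputes its eigenvectors at each corrective iteration. Finally, the trial steps of Step 1 are proportional to $\eta_k$ and may be much shorter than those of LAM, so noisy function values would require a separate analysis.

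\end{document}
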